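# The exact number of passes for solving linear inequalities locally in small memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** The locally polynomial method of Evtushenko, Szkatuła and Tretyakov solves $m$ linear inequalities in $n$ unknowns exactly, in the least-squares sense, when it is started in an unspecified neighbourhood of a solution $x^*$. We determine how large such a neighbourhood can be for any algorithm that reads the inequalities in passes and has memory polynomial in $n$, $\log m$ and the bit length $L$. Suppose that every constraint hyperplane either contains $x^*$ or lies at distance at least $r\in[2^{-L},2^L]$ from it, and that the starting point is within $\rho r$ of $x^*$. For every fixed $\rho>0$, exactly $\lceil\rho^2\rceil$ passes are necessary and sufficient in the worst case. The upper bound is attained by a deterministic polynomial-time algorithm, which also handles inconsistent systems. For $\rho>1$, one pass fewer forces even randomized algorithms to use $\Omega(m/\log m)$ bits, on systems with $O(\log m)$ unknowns.

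**Keywords:** system of linear inequalities, locally polynomial algorithm, active constraints, streaming algorithm, lower bound

## 1. Introduction

This paper concerns the system

$$f_i(x)=\langle a_i,x\rangle-b_i\le 0,\qquad i=1,\dots,m,\quad x\in R^n, \tag{1}$$

whose matrix $A$ has nonzero rows $a_i$. Its pseudo-solutions form the non-empty set

$$X^*=\arg\min_{x\in R^n}\varphi(x),\qquad \varphi(x)=\frac12\sum_{i=1}^m \big(f_i(x)\big)_+^2 . \tag{2}$$

If (1) is consistent, these are its solutions.

Evtushenko, Szkatuła and Tretyakov (2021) find a pseudo-solution in two stages. Gradient steps lead into a neighbourhood of some $x^*\in X^*$, and then at most $m$ projections give an exact answer. They remark that the radius of the neighbourhood is unknown in general. Both stages use the data in the same way: each step makes one *pass* through the rows and needs to retain only $O(n^2)$ numbers. Our goal is to find out how far the radius can be enlarged, and the number of passes reduced, by any method of this kind.

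The natural unit of length is

$$r(x^*)=\min\big\{\,|f_i(x^*)|/\|a_i\| \;:\; f_i(x^*)\ne0\,\big\}, \tag{3}$$

with $\min\varnothing=\infty$. The projection stage succeeds in the open ball of radius $r(x^*)$ about $x^*$, but it can take $n$ projections arbitrarily close to $x^*$ (Theorem 1).

Now suppose that the starting point is within $\rho\, r(x^*)$ of $x^*$, where $\rho$ is fixed. Let the memory be polynomial in $n$, $\log m$ and a bit length $L$ that covers the data and the scale $r(x^*)$. Our main result (Theorems 2 and 3) is that the optimal worst-case number of passes is exactly

$$\lceil\rho^2\rceil .$$

In other words, $p$ passes reach the radius $\sqrt p\; r(x^*)$ and no larger multiple of $r(x^*)$. In particular, the whole projection stage can be replaced by one pass, and its radius is precisely the limit of what one pass can achieve. For consistent systems, with no bound on running time, $(1+o(1))\rho^2$ remains the threshold when $\rho\to\infty$ and $\rho^2=o(n/\log n)$, in the sense made precise in Theorem 4.

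Finite termination and identification of active constraints have a long history; see Han (1980), Ye (1992) and Facchinei, Fischer and Kanzow (1998). Those results give sufficient conditions for particular methods. Strongly polynomial algorithms for linear programming were announced in 2026 (see arXiv:2612.15390 and its references), so a polynomial operation count cannot be expected to separate near starting points from distant ones. The number of passes does separate them.

Linear programming in few passes was studied by Chan and Chen (2007). Building on Clarkson (1995), Assadi, Karpov and Zhang (2019) obtained $O(nk)$ passes with memory $m^{1/k}\,\mathrm{poly}(n,\log m)$. They also showed that, for fixed $k$, $k$ passes require memory $\Omega(m^{1/(2k)})$ in the plane. Çekirge, Gay and Woodruff (2025) treat approximate solutions. These bounds do not involve a starting point.

Several known ideas are used below. Chubanov (2012) exploited solutions whose slacks are either zero or large. Our estimate of progress is that of relaxation and proximal methods (Agmon, 1954; Rockafellar, 1976), and minimization over a ball is the basic operation in Carmon et al. (2020). The lower bound is a reduction from pointer chasing (Nisan and Wigderson, 1993; Guha and McGregor, 2009). The new ingredients are a packing lemma that lets one pass resolve a whole ball of radius $r(x^*)$, and an encoding of pointers that costs only $(1+o(1))\,r(x^*)^2$ in squared distance for each pass.

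Section 2 fixes the model and proves the packing lemma. Section 3 contains the algorithm and Section 4 the lower bound. Section 5 discusses the limits of these results and treats growing $\rho$.

## 2. Definitions and theoretical results

The entries of $A$ and $b$ are integers of absolute value at most $2^L$. So are the numerators and denominators of the coordinates of the starting point $\bar x$. We call $\bar x$ a *$\rho$-start* if there are $x^*\in X^*$ and $r\in[2^{-L},2^L]$ such that

$$r\le r(x^*),\qquad \|\bar x-x^*\|\le\rho\, r. \tag{4}$$

The range for $r$ only requires $L$ to be large enough to describe the scale. Neither uniqueness nor nondegeneracy of $x^*$ is assumed.

An algorithm is given $n,m,L,\rho$ and $\bar x$, but not $x^*$ or $r$. In each pass it reads the rows $(a_i,b_i)$ in their given order. After the last pass it produces its answer from the contents of its memory. It has *small memory* if it uses $\mathrm{poly}(n,L,\log m)$ bits.

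We first recall the projection stage, Algorithm 1 of Evtushenko, Szkatuła and Tretyakov (2021). It divides the indices into $\bar J_-,\bar J_0,\bar J_+$ according to the sign of $f_i(\bar x)$ and stops if $\bar J_+$ is empty. Otherwise it computes the projection $z$ of $\bar x$ on

$$M=\Big\{x:\ \sum_{i\in\bar J_0\cup\bar J_+}f_i(x)\,a_i=0,\quad f_j(x)=0\ \ (j\in\bar J_0)\Big\}.$$

Every $i\in\bar J_+$ with $f_i(z)\le0$ and every $i\in\bar J_-$ with $f_i(z)\ge0$ is moved to $\bar J_0$. This is repeated until no index moves. The first assertion below is their argument with the radius made explicit.

**Theorem 1** *The projection stage finds a pseudo-solution if $\|\bar x-x^*\|<r(x^*)$ for some $x^*\in X^*$. It can break down when equality holds. It can need $n$ projections however small the ratio $\|\bar x-x^*\|/r(x^*)>0$ is.*

**Proof.** A function $f_i$ with $f_i(x^*)\ne0$ keeps its strict sign in the open ball of radius $r(x^*)$ about $x^*$. Thus its index starts in the set that corresponds to its sign at $x^*$. While this holds for all such indices, $\varphi'(x^*)=0$ gives $x^*\in M$. Then $\|z-x^*\|\le\|\bar x-x^*\|$, so none of these indices is moved. At termination the signs at $z$ agree with the three sets, and hence $\varphi'(z)=0$.

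For the system $x\le0$, $x\le1$ with $x^*=0$ and $\bar x=1$, the first set $M$ is empty.

Finally, take the rows $x_1\le0$, $x_1\le1$ and $x_j-2x_{j-1}\le0$ for $j=2,\dots,n$. Let $x^*=0$ and $\bar x=(\delta,\dots,\delta)$ with small $\delta>0$. The $k$-th projection replaces the first $k$ coordinates of $\bar x$ by zeros, and it is infeasible for $k<n$. ∎

Call a finite set $Y\subset R^n$ *$\sigma$-splittable* if each of its subsets with at least two points can be divided into two non-empty parts whose convex hulls are at distance at least $\sigma$. For a finite set $Z$ with mean $\mu(Z)$, put $V(Z)=\sum_{y\in Z}\|y-\mu(Z)\|^2$.

**Lemma 1** *A $1$-splittable set $Z$ of $k\ge1$ points has $V(Z)\ge(\sqrt k-1)^2$.*

**Proof.** We use induction, the case $k=1$ being trivial. Divide $Z$ as in the definition into parts $Z_1,Z_2$ of sizes $k_1,k_2$, and put $w=k_1k_2/k$. Then

$$V(Z)=V(Z_1)+V(Z_2)+w\|\mu(Z_1)-\mu(Z_2)\|^2\ge(\sqrt{k_1}-1)^2+(\sqrt{k_2}-1)^2+w .$$

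Moreover,

$$\sqrt{k_1}+\sqrt{k_2}-\sqrt k=\frac{2\sqrt{k_1k_2}}{\sqrt{k_1}+\sqrt{k_2}+\sqrt k}\le\sqrt w .$$

Hence $V(Z)-(\sqrt k-1)^2\ge1+w-2\sqrt w\ge0$. ∎

The next lemma concerns radii at and slightly above $\sigma$. It is an analogue of the bound of Rankin (1955) for vectors that make no acute angles with one another.

**Lemma 2** *There is an integer $\Lambda=O(n\log 2n)$ with the following property. If $R^2\le(1+\frac1{20n})\sigma^2$, then every $\sigma$-splittable subset $Y$ of a ball of radius $R$ in $R^n$ has at most $\Lambda$ points.*

**Proof.** Let $\sigma=1$ and let the ball be centred at $0$. By Lemma 1, a subset $Z\subseteq Y$ with at least $100$ points satisfies

$$\|\mu(Z)\|^2\le R^2-V(Z)/|Z|\le1.05-0.81<1/4 .$$

Two such means are less than $1$ apart. So in every division as in the definition, the smaller part has fewer than $100$ points.

Divide $Y$, choose one representative of the smaller part, and delete that part. Repeat until one point remains. List this point and then the representatives in reverse order. We obtain $y_1,\dots,y_k$ with $k\ge|Y|/100$ and

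$$\operatorname{dist}\big(y_t,\operatorname{conv}\{y_1,\dots,y_{t-1}\}\big)\ge1,\qquad t=2,\dots,k. \tag{5}$$

Let $\mu_t$ be the mean of $y_1,\dots,y_t$, and put

$$G_t=\sum_{j\le t}(y_j-\mu_t)(y_j-\mu_t)^T,\qquad v_t=y_t-\mu_{t-1},\qquad w_t=1-\frac1t,\qquad \tau=\frac1{5k}.$$

Then $G_1=0$ and $G_t=G_{t-1}+w_tv_tv_t^T$. Squared distances in the ball are less than $5$. Therefore $0\preceq\tau G_{t-1}\preceq I$, and

$$\mu_{t-1}+\tau G_{t-1}v_t=\sum_{j<t}\Big(\frac1{t-1}+\tau\langle y_j-\mu_{t-1},v_t\rangle\Big)y_j$$

is a convex combination. By (5),

$$1\le\|v_t-\tau G_{t-1}v_t\|^2\le\|v_t\|^2-\tau\langle G_{t-1}v_t,v_t\rangle. \tag{6}$$

Let $T=\operatorname{tr}G_k=\sum_{t\ge2}w_t\|v_t\|^2$. The recursion for $G_t$ gives

$$T^2/n\le\operatorname{tr}G_k^2\le2\sum_{t\ge2}w_t\langle G_{t-1}v_t,v_t\rangle+25k .$$

Multiply (6) by $w_t$ and sum, using $\sum_{t\ge2}w_t\ge k-1-\ln k$. The result is

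$$k-\ln k-3.5\le T-\frac{T^2}{10kn}.$$

The right side increases with $T$ for $T\le5kn$, and $T\le k(1+\frac1{20n})$. It is therefore at most $k-\frac k{20n}$. Thus $k\le20n(\ln k+3.5)$, and so $k=O(n\log2n)$. ∎

## 3. Algorithm for finding a pseudo-solution in $\lceil\rho^2\rceil$ passes

We begin with a single pass. Its inputs are a rational *centre* $c$ and a rational *scale* $s>0$. Put

$$\theta=\frac1{200n},\qquad R_1=(1+\theta)s,\qquad R_2=(1+\theta)^2s,\qquad B=\{x:\|x-c\|\le R_2\}.$$

When row $i$ is read, we compute a rational $g_i$ of polynomial length with

$$(1+\theta)^{-2}s\|a_i\|\le g_i\le(1+\theta)^{-1}s\|a_i\|. \tag{7}$$

The algorithm grows a tree. Each node consists of a polyhedron $C$ and a convex quadratic function $q$. A leaf is *live* if $C\cap B\ne\varnothing$. The output consists of *candidates* and *new centres*.

**Algorithm A**

**Initialization Step:** Start with the single node $C=R^n$, $q=0$.

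**Main Recursive Step:** Read the next row $i$. For each live leaf, apply the first case that fits.

(a) If $f_i$ vanishes on all of $C$, do nothing.

(b) If $f_i$ has no zero in $C\cap B$, its sign there is constant. If this sign is positive, add $\frac12f_i^2$ to $q$.

(c) Otherwise *split* the leaf into three children:

$$\big(C\cap\{f_i\le-g_i\},\,q\big),\qquad\big(C\cap\{f_i=0\},\,q\big),\qquad\big(C\cap\{f_i\ge g_i\},\,q+\tfrac12f_i^2\big).$$

**Checking Step:** After the pass, treat each leaf with $C\ne\varnothing$ as follows. For $t\ge0$, let $z(t)$ minimize $\|x-c\|^2+t\,q(x)$ over $C$.

(i) If $\|z(0)-c\|\ge R_1$, output $z(0)$ as a new centre. This covers all leaves that are not live.

(ii) Otherwise let $z$ be the minimizer of $q$ over $C$ that is nearest to $c$. If $\|z-c\|<R_2$, output $z$ as a candidate with value $q(z)$.

(iii) In the remaining case, find $t>0$ with $R_1\le\|z(t)-c\|<R_2$, and output $z(t)$ as a new centre.

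By induction, at each live leaf $q$ equals $\frac12\sum(f_i)_+^2$ on $C\cap B$, where the sum is over the rows read so far. After the pass, therefore,

$$q=\varphi\quad\text{on } C\cap B. \tag{8}$$

In particular, the value of every candidate $z$ is $\varphi(z)$, whatever $c$ and $s$ are.

**Lemma 3** *On every input, Algorithm A has at most $\Lambda$ live leaves at any time, makes at most $n\Lambda$ splits, and outputs at most $K=(2n+1)\Lambda$ points. Step (iii) can always be carried out. The memory, and the time per row and for the Checking Step, are polynomial in $n$, $L$, $\log m$ and the lengths of $c$ and $s$.*

**Proof.** Choose a point of $C\cap B$ for each live leaf. Consider two or more of these points and the lowest common ancestor of their leaves, which was split by some row $i$. The points occupy at least two of its three children. Separate the points of the first occupied child from the others. The values of $f_i$ on the two parts are separated by a gap of at least $g_i$.

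By (7), the chosen points thus form a $\sigma$-splittable set with $\sigma=(1+\theta)^{-2}s$. Since $(R_2/\sigma)^2=(1+\theta)^8\le1+\frac1{20n}$, Lemma 2 bounds their number by $\Lambda$.

The middle child of a split is always live, and its polyhedron has smaller dimension than that of its parent. Following middle children from any split node leads to a final live leaf. Each such leaf is reached from at most $n$ split nodes. This gives at most $n\Lambda$ splits and at most $2n\Lambda+1\le K$ leaves.

All polyhedra and quadratics therefore have descriptions of polynomial length. Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980). This covers tests (a) and (b) and the computation of $z(t)$. It also covers step (ii). Indeed, $q$ is a sum of squares of affine functions, so its minimizers over $C$ form the polyhedron

$$Z=\{x\in C:\ Hx=Hz\},$$

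where $H=q''$ and $z$ is any one minimizer.

It remains to treat step (iii), where $\|z(0)-c\|<R_1$ and $\operatorname{dist}(c,Z)\ge R_2$. Optimality of $z$ and of $z(t)$ gives

$$\|H(z(t)-z)\|^2\le2\|H\|\,\big(q(z(t))-q(z)\big)\le2\|H\|\,\|z-c\|^2/t .$$

By the error bound of Hoffman (1952), $\operatorname{dist}(x,Z)\le\kappa\|H(x-z)\|$ for $x\in C$, with a constant $\kappa$ of polynomial length (Schrijver, 1986, Chapter 10). Once $t$ is large enough that $\operatorname{dist}(z(t),Z)\le R_2-R_1$, we have $\|z(t)-c\|\ge R_1$. So polynomially many doublings produce $t_1<t_2$ with

$$\|z(t_1)-c\|<R_1\le\|z(t_2)-c\| .$$

Bisect the interval, preserving these inequalities. Adding the optimality conditions for $z(t_1)$ and $z(t_2)$, and using the monotonicity of $q'$, gives

$$\|z(t_2)-z(t_1)\|\le\tfrac12(t_2-t_1)\,\|q'(z(t_1))\| .$$

As $z(t_1)\in B$, polynomially many bisections ensure that $\|z(t_2)-c\|<R_2$. ∎

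**Lemma 4** *Let $x^*\in X^*$ and $s\le(1+\theta)\,r(x^*)$. Then Algorithm A outputs either a candidate in $X^*$, or a new centre $c'$ with*

$$\|x^*-c'\|^2\le\|x^*-c\|^2-R_1^2. \tag{9}$$

**Proof.** By (7), for each $i$ either $f_i(x^*)=0$ or $|f_i(x^*)|\ge g_i$. Thus no split loses $x^*$, and $x^*\in C$ for some final leaf.

Suppose that this leaf gives a candidate $z$. It lies in the interior of $B$, so by (8) it is a local minimizer of $\varphi$ on $C$. By convexity $\varphi(z)\le\varphi(x^*)$, and hence $z\in X^*$.

Otherwise the leaf gives a new centre $c'=z(t)$. This point minimizes $\|x-c\|^2+t\varphi(x)$ over $C$. In case (i) this holds because $t=0$, and in case (iii) it follows from the same local argument. Strong convexity yields

$$\|x^*-c\|^2+t\varphi(x^*)\ge\|c'-c\|^2+t\varphi(c')+\|x^*-c'\|^2 .$$

Since $\varphi(c')\ge\varphi(x^*)$ and $\|c'-c\|\ge R_1$, we obtain (9). ∎

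**Algorithm B**

**Initialization Step:** Put $p=\lceil\rho^2\rceil$. For each scale $s=2^{-L}(1+\theta)^j\le(1+\theta)2^L$, $j=0,1,\dots$, create a list containing the single centre $\bar x$.

**Main Recursive Step** (performed $p$ times): In one pass, run Algorithm A simultaneously for every scale and every centre on its list. Replace each list by the new centres that it produced. Round them to a dyadic grid, moving each by at most $\xi=\theta s/(p+1)$. Delete those farther than $2ps$ from $\bar x$.

**Checking Step:** Among the candidates from all passes and scales, return one of least value.

**Theorem 2** *From any $\rho$-start, Algorithm B returns an exact pseudo-solution $z$ of (1), together with $\varphi(z)$, after $p=\lceil\rho^2\rceil$ passes. It is deterministic and uses $(2n)^{O(p)}\mathrm{poly}(L,\log m)$ bits. Its running time is at most $m$ times a bound of the same form. In particular, it decides whether (1) is consistent.*

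**Proof.** There are $O(nL)$ scales and at most $K^p$ centres on each list. Rounding and deletion keep the length of every centre polynomial in $n$, $L$ and $\log p$. The resource bounds follow from Lemma 3.

Take $x^*$ and $r$ from (4), and a scale with $r\le s\le(1+\theta)r$. Then $\|x^*-\bar x\|^2\le ps^2$. Suppose that $\|x^*-c\|^2\le ps^2$, that $c'$ satisfies (9), and that $c''$ is the rounding of $c'$. Since $\|x^*-c'\|\le ps$, rounding increases the squared distance by at most $\xi(2ps+\xi)\le2\theta s^2$. Hence

$$\|x^*-c''\|^2\le\|x^*-c\|^2-s^2. \tag{10}$$

Both $c''$ and $\bar x$ are within $ps$ of $x^*$, so $c''$ is not deleted.

If the first $p-1$ passes give no candidate in $X^*$, then Lemma 4 and (10) provide a centre $c$ for the last pass with $\|x^*-c\|^2\le s^2<R_1^2$. For this centre (9) is impossible, so the last pass gives a candidate in $X^*$. All candidates carry their true values of $\varphi$, and therefore the returned one is in $X^*$. ∎

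## 4. Systems that require $\lceil\rho^2\rceil$ passes

Write $[N]=\{1,\dots,N\}$. Let $F_0\in[N]$ and $F_1,\dots,F_p:[N]\to[N]$. Define the pointers

$$J_1=F_0,\qquad J_{t+1}=F_t(J_t),\quad t=1,\dots,p.$$

The following is a form of the pointer chasing bound of Nisan and Wigderson (1993) and Guha and McGregor (2009). We include a proof of the version that we need.

**Lemma 5** *Suppose that a randomized algorithm with $S$ bits of memory makes $p$ passes over the blocks $F_p,F_{p-1},\dots,F_0$, in this order, and outputs at most $N/4$ indices. If on every input these include $J_{p+1}$ with probability at least $1/2$, then $S\ge N/(32p^4)$.*

**Proof.** Let the blocks be independent and uniformly distributed. By averaging, fix the random bits so that the success probability is at least $1/2$. Record the memory state after every block. The whole record has at most $D=p(p+1)S$ bits.

Let $\Pi_t$ consist of the record of the first $t$ passes together with $J_1,\dots,J_t$. Let $\Pi'_t$ consist of the record up to the end of block $F_t$ in pass $t$, together with $J_1,\dots,J_{t-1}$. Prescribing a value of $\Pi_t$ or $\Pi'_t$ imposes separate conditions on the individual blocks. So the blocks remain independent under either conditioning.

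Let $\delta_t$ be the expected total variation distance between the law of $J_{t+1}$ given $\Pi_t$ and the uniform law. Then $\delta_0=0$. For $t\ge1$, let $e(\Pi'_t,j)\in[0,1]$ be the distance between the law of $F_t(j)$ given $\Pi'_t$ and the uniform law.

Given $\Pi'_t$, the rest of $\Pi_t$ depends only on $F_{t-1},\dots,F_0$, so it does not change the law of $F_t$. Hence $\delta_t=\mathbb E\,e(\Pi'_t,J_t)$.

Given $\Pi_{t-1}$, the rest of $\Pi'_t$ depends only on $F_p,\dots,F_t$, whereas $J_t$ depends only on $F_{t-1}$. So $J_t$ has the same law given $\Pi'_t$ as given $\Pi_{t-1}$. Consequently,

$$\delta_t\le\delta_{t-1}+\frac1N\sum_{j=1}^N\mathbb E\,e(\Pi'_t,j).$$

The entries of $F_t$ are independent of one another and of $J_1,\dots,J_{t-1}$. Thus the mutual informations satisfy

$$\sum_jI(F_t(j);\Pi'_t)\le I(F_t;\Pi'_t)\le D .$$

The inequalities of Pinsker and Jensen now give $\delta_t\le\delta_{t-1}+\sqrt{D/N}$.

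The output is determined by $\Pi_p$, so $\frac12\le\frac14+\delta_p\le\frac14+p\sqrt{D/N}$. Therefore $2p^2S\ge D\ge N/(16p^2)$. ∎

We now encode the pointers by inequalities. Fix $\eta\in(0,1/8)$ and a rational $\beta>0$. For a large integer $d$, put $N=\lfloor e^{\eta^2d/4}\rfloor$. There are vectors $u_1,\dots,u_N\in\{-1,1\}^d$ with

$$|\langle u_j,u_k\rangle|\le\eta d\qquad(j\ne k). \tag{11}$$

Indeed, by Hoeffding's inequality a pair of random sign vectors violates (11) with probability at most $2e^{-\eta^2d/2}$, and there are fewer than $N^2/2$ pairs.

The unknown is $x=(x^1,\dots,x^{p+1})$ with $x^t\in R^d$. Put $\beta_t=1$ for $t\le p$ and $\beta_{p+1}=\beta$. For $1\le t\le p$, block $F_t$ is represented by the rows

$$\langle u_j,x^t\rangle-d\ \pm\ \big(x^{t+1}-\beta_{t+1}u_{F_t(j)}\big)_l\le0,\qquad j\in[N],\ l\in[d], \tag{12}$$

with both signs. Block $F_0$ is represented by the rows

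$$\pm\big(x^1-u_{F_0}\big)_l\le0,\qquad l\in[d]. \tag{13}$$

The blocks appear in the order $F_p,\dots,F_0$. We have $n=(p+1)d$ and $m=2d(pN+1)$. The matrix has entries in $\{-1,0,1\}$ and does not depend on the blocks. Multiplying $b$ by the denominator of $\beta$ makes it integral, with $L=O(\log d)$. This scales all distances equally, so we suppress it below.

**Lemma 6** *The system (12)–(13) has the unique solution $x^*$ given by $x^{*t}=\beta_tu_{J_t}$. If $d$ is sufficiently large in terms of $\eta$ and $\beta$, then*

$$\|x^*\|^2=(p+\beta^2)d,\qquad(1-2\eta)\sqrt d\le r(x^*)\le(1+2\eta)\sqrt d. \tag{14}$$

**Proof.** The rows (13) force $x^1=u_{J_1}$. If $x^t=u_{J_t}$, the rows (12) with $j=J_t$ force $x^{t+1}=\beta_{t+1}u_{J_{t+1}}$. So $x^*$ is the only possible solution, and all these rows are tight at it.

Every other row has norm $\sqrt{d+1}$. By (11), its value at $x^*$ differs from $-d$ by at most $\eta d+2\max\{1,\beta\}$. For large $d$ this proves feasibility and (14). ∎

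The lower bound holds even for algorithms that merely try to get closer to the solution.

**Theorem 3** *Fix an integer $p\ge1$ and real numbers $\rho>\sqrt p$ and $0\le\alpha<\rho^2-p$. For arbitrarily large $m$ there are a matrix $A\in\{-1,0,1\}^{m\times n}$ with $n=O(\log m)$, and a family of right-hand sides with $L=O(\log\log m)$, such that:*

*1. Every system in the family has a unique solution $x^*$, and $\bar x=0$ is a $\rho$-start.*

*2. Any randomized $p$-pass algorithm that, on each of these systems, outputs with probability at least $1/2$ a point $y$ with*

$$\|y-x^*\|^2\le\alpha\,r(x^*)^2 \tag{15}$$

*uses $\Omega(m/\log m)$ bits of memory.*

*The implied constants depend on $p$, $\rho$ and $\alpha$.*

**Proof.** Choose a rational $\beta>0$ with $\alpha<\beta^2<\rho^2-p$. Then choose $\eta$ so small that

$$p+\beta^2\le(1-2\eta)^2\rho^2,\qquad\alpha(1+2\eta)^2\le(1-2\eta)\beta^2 .$$

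Use the systems (12)–(13). The first assertion follows from Lemma 6, with $r=r(x^*)$ in (4).

Given the output $y$, list all $j$ with

$$\|y^{p+1}-\beta u_j\|^2\le(1-2\eta)\beta^2d .$$

By (14), the list contains $J_{p+1}$ whenever (15) holds.

Suppose that the list has $k\ge1$ members. By (11), the mean of their vectors $u_j$ has squared norm at most $(\eta+1/k)d$. The mean squared distance of the points $\beta u_j$ from any point is therefore at least $(1-\eta-1/k)\beta^2d$. It follows that $k\le1/\eta$, which is at most $N/4$ for large $d$.

Each group of rows is determined by one block, so Lemma 5 applies. It gives $S\ge N/(32p^4)$. Finally, $m=2d(pN+1)$ and $d=\Theta(\log m)$. ∎

Theorem 2 and the case $\alpha=0$ of Theorem 3 give the main result. For $\rho\le1$, the need for one pass is obvious.

**Corollary 1** *For every fixed $\rho>0$, the least number of passes in which a small-memory algorithm can find a pseudo-solution from every $\rho$-start is $\lceil\rho^2\rceil$. The number is the same for deterministic algorithms and for randomized ones with success probability $1/2$. It does not change if polynomial time is required, or if only uniquely solvable systems are admitted.*

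## 5. Concluding remarks and appendix

Theorem 3 also limits the first stage of the method of Evtushenko, Szkatuła and Tretyakov (2021). A value, a gradient or a generalized Hessian of $\varphi$ can be computed in one pass. So no replacement of the gradient stage that works in small memory, accelerated or not, can guarantee a reduction of the squared distance to $x^*$ by more than $r(x^*)^2$ per pass over a fixed number of passes.

Three limitations should be noted. The lower bound concerns finding a solution, and we do not claim it for deciding consistency. Algorithm B is polynomial in the bit model, but its operation count depends on $L$. Finally, the degree of its memory bound grows with $\rho$, and we do not know whether this is necessary for exactly $\lceil\rho^2\rceil$ passes. For consistent systems, a small fraction of additional passes removes this growth.

**Theorem 4** *Fix $\gamma\in(0,1)$ and consider consistent systems, with no restriction on running time.*

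*1. A deterministic algorithm finds a solution from any $\rho$-start in at most $(1+\gamma)\lceil\rho^2\rceil+1$ passes. Its memory is polynomial in $n$, $L$, $\log m$ and $\lceil\rho\rceil$, with degree depending only on $\gamma$.*

*2. If $\rho=\rho(n)\to\infty$ and $\rho^2=o(n/\log n)$, no randomized algorithm with such memory does so with probability $1/2$ in $(1-\gamma)\rho^2$ passes.*

**Proof.** *Part 1.* We use reweighting in the spirit of Clarkson (1995), applied to centres instead of rows. Put

$$p=\lceil\rho^2\rceil,\qquad h=\lceil1/\gamma\rceil,\qquad\omega=(2K)^{h+1},\qquad\delta=\frac K{(n+1)\omega}.$$

Treat all scales of Algorithm B in parallel. For each scale there is a weighted list of centres, initially $\bar x$ with weight $1$. Let $W$ be its total weight at the start of a pass.

During the pass we store a sequence $Q$ of selected rows, initially empty. For each centre $c$, consider the tree of Algorithm A after reading $Q$. Call a live leaf *clean* if its function $q$ is zero. At every other live leaf, $q>0$ on $C\cap B$.

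An arriving row is *relevant* for $c$ if reading it next would split a clean leaf or make one unclean. An irrelevant row holds on $C\cap B$ for every clean leaf. We append the row to $Q$ if the centres for which it is relevant have total weight at least $\delta W$.

For a given centre there are at most $n\Lambda$ splits. Also, case (b) makes at most $\Lambda$ leaves unclean, because these leaves have distinct live descendants at the end (possibly themselves). So at most $K$ of the appended rows are relevant for any one centre, and $|Q|\le K/\delta=(n+1)\omega$.

After the pass, call $c$ a *survivor* if it has a clean leaf. Let $y_c\in C\cap B$ be the projection of $c$ on the polyhedron of its first clean leaf. The point $y_c$ satisfies all rows of $Q$ and all rows that were irrelevant for $c$ on arrival. Hence every row of (1) is violated by points $y_c$ of total weight less than $\delta W$.

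Suppose first that the survivors have weight at least $(n+1)\delta W$. Consider all inequalities with integer coefficients bounded by $2^L$ that are violated by points $y_c$ of weight less than $\delta W$. Any $n+1$ of them hold at a common point $y_c$. By Helly's theorem they all have a common solution, and hence one of length $\mathrm{poly}(n,L)$. We find it by exhaustive search and stop. It solves (1), whichever scale produced it.

Otherwise, keep the survivors with their weights. Replace every other centre by the new centres that Algorithm A produces from $Q$, rounded and filtered as in Algorithm B. Give each of them $1/\omega$ of the weight of its parent. The new total weight is at most

$$(n+1)\delta W+KW/\omega=(2K)^{-h}W .$$

Now take $x^*$ and $r$ from (4), and a scale with $r\le s\le(1+\theta)r$. The point $x^*$ solves the subsystem $Q$, and deleting rows cannot decrease (3). If $c$ is not a survivor, all its candidates have positive value, so none is a pseudo-solution of $Q$. Lemma 4 then gives (9).

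By (10), the list therefore always contains a centre $c$ of some weight $\omega^{-\ell}$ with $\|x^*-c\|^2\le(p-\ell)s^2$. In particular, $\ell\le p$. After $k$ unsuccessful passes we have $\omega^{-p}\le(2K)^{-hk}$, so $k\le(1+1/h)p\le(1+\gamma)p$.

The lists need not be stored. They are determined by $\bar x$ and the sequences $Q$ of the earlier passes, and they can be enumerated depth-first whenever a weight is needed. The depth is $O(p)$, and each level takes polynomial memory by Lemma 3. The exhaustive search also takes polynomial memory.

*Part 2.* Use (12)–(13) with $\beta=1$, a fixed $\eta$ such that $(1-2\eta)^2>1-\gamma$, and

$$p=\lfloor(1-\gamma)\rho^2\rfloor,\qquad d=\lfloor n/(p+1)\rfloor .$$

Any spare unknowns occur in no row and are set to zero in $x^*$. By (14), the origin is a $\rho$-start for large $n$. Every solution reveals $J_{p+1}$, so Lemma 5 requires $N/(32p^4)$ bits. Since $d/\log n\to\infty$, this is superpolynomial in $n$, whereas $L$, $\log m$ and $\rho$ are $O(n)$. ∎

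## References

Agmon, S. (1954) The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, **6**:382–392.

Assadi, S., Karpov, N. and Zhang, Q. (2019) Distributed and streaming linear programming in low dimensions. *Proceedings of PODS 2019*. arXiv:1903.05617.

Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A. and Tian, K. (2020) Acceleration with a ball optimization oracle. *Advances in Neural Information Processing Systems*, **33**.

Çekirge, N. E., Gay, W. and Woodruff, D. P. (2025) Multipass linear sketches for geometric LP-type problems. arXiv:2507.11484.

Chan, T. M. and Chen, E. Y. (2007) Multi-pass geometric algorithms. *Discrete and Computational Geometry*, **37**(1):79–102.

Chubanov, S. (2012) A strongly polynomial algorithm for linear systems having a binary solution. *Mathematical Programming*, **134**(2):533–570.

Clarkson, K. L. (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, **42**(2):488–499.

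Evtushenko, Y., Szkatuła, K. and Tretyakov, A. (2021) A locally polynomial method for solving a system of linear inequalities. *Control and Cybernetics*, **50**(2):301–314.

Facchinei, F., Fischer, A. and Kanzow, C. (1998) On the accurate identification of active constraints. *SIAM Journal on Optimization*, **9**(1):14–32.

Guha, S. and McGregor, A. (2009) Stream order and order statistics: quantile estimation in random-order streams. *SIAM Journal on Computing*, **38**(5):2044–2059.

Han, S.-P. (1980) Least-squares solution of linear inequalities. Technical report, Mathematics Research Center, University of Wisconsin–Madison.

Hoffman, A. J. (1952) On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, **49**(4):263–265.

Kozlov, M. K., Tarasov, S. P. and Khachiyan, L. G. (1980) The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, **20**(5):223–228.

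Nisan, N. and Wigderson, A. (1993) Rounds in communication complexity revisited. *SIAM Journal on Computing*, **22**(1):211–219.

Rankin, R. A. (1955) The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, **2**:139–144.

Rockafellar, R. T. (1976) Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, **14**(5):877–898.

Schrijver, A. (1986) *Theory of Linear and Integer Programming.* Wiley, Chichester.

*Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations* (2026). Preprint, arXiv:2612.15390.

Ye, Y. (1992) On the finite convergence of interior-point algorithms for linear programming. *Mathematical Programming*, **57**:325–335.
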